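\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\rf}{r^F}
\newcommand{\ri}{r^I}
\newcommand{\kf}{k^F}
\newcommand{\ki}{k^I}
\newcommand{\nf}{n^F}
\newcommand{\nii}{n^I}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{{\mathrm A}}
\newcommand{\cB}{{\mathrm B}}
\newcommand{\cC}{{\mathrm C}}

\begin{document}
\title{Conversion Bandwidth of MDS Convertible Codes with Unavailable and Corrupted Nodes in the Merge and Split Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed storage systems change the parameters of their erasure codes as devices age.
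MDS convertible codes are designed so that data stored under an $[\nii,\ki]$ MDS code can be moved to an $[\nf,\kf]$ MDS code with little communication.
The known formulas for the minimum bandwidth assume that every initial node answers, and answers correctly.

We remove this assumption.
The new symbols must be computable from any $d$ nodes of each initial codeword, even if $t$ of the $d$ messages are lost.
For $t=2e$, this is the same as tolerating $e$ corrupted messages.
For stable conversions with one round of deterministic downloads, we prove a lower bound on the worst-case read bandwidth that holds for nonlinear codes over every alphabet.
We then show that a single linear code meets this bound for all $d$ and $t$ simultaneously, for every merge, every split into two codewords, and every split with $\nii-\ki\le\kf$.
For the other splits, the code is optimal outside an explicit range of pairs $(d,t)$ and within a factor $1.045$ of optimal inside it, and a second code is optimal inside that range when $d=\nii$.
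The answer is not the fault-free bound for a code with fewer parities: one unavailable node can raise the cost of a merge from a constant number of symbols per codeword to a constant fraction of the data.
\end{abstract}

\section{Introduction}

A distributed storage system protects its data by spreading the symbols of an erasure code over many nodes.
The right amount of redundancy depends on the failure rate of the devices, which changes over their lifetime, and much storage can be saved by letting the code follow these changes~\cite{heart}.
Maturana and Rashmi~\cite{MR22} introduced \emph{convertible codes} to study how cheaply this can be done.
Data encoded with an initial $[\nii,\ki]$ code must end up encoded with a final $[\nf,\kf]$ code.
We take both codes to be MDS and write $\ri=\nii-\ki$ and $\rf=\nf-\kf$.
In the \emph{merge regime}, $\kf$ is a multiple of $\ki$; in the \emph{split regime}, $\ki$ is a multiple of $\kf$.

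The number of nodes that a linear conversion must access was determined in~\cite{MR22,MMR20}.
The amount of data that must be transferred, called the \emph{conversion bandwidth}, was determined for merges in~\cite{MR23}.
For splits, Maturana and Rashmi~\cite{MRsplit} gave bounds and constructions, and the lower bounds of Wang and Hu~\cite{WH25} and of Singhvi, Chopra and Rashmi~\cite{SCR25} settled the cases $\rf\ge\kf$ and $\ri\le\kf$.
Wang and Hu~\cite{WH26} then settled the last range, $\rf<\kf<\ri$, for stable linear conversions.
Recent work treats locally repairable codes~\cite{CSR26,SF26}, codes with optimal repair~\cite{YCLT26}, and prescribed pairs of linear codes~\cite{GGCTK26}.

These results let the conversion rely on every node of the initial codeword.
The optimal splits of~\cite{WH26}, for instance, need a correct message from every parity node.
Yet a system typically splits its codewords because its devices are becoming unreliable.
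In the theory of node repair, the corresponding issue has long been part of the problem.
Repair must succeed from any $d$ helpers~\cite{DGWWR10}, some helpers may be silent or wrong~\cite{RSRK12}, and Ye and Barg~\cite{YB17} constructed MDS codes that are optimal for all numbers of helpers and errors at once.
To our knowledge, no such theory has been available for conversion.

In this paper, we develop it for stable merges and splits.
We require that the new symbols be computable from any $d$ nodes of each initial codeword, in one round of deterministic downloads, even if $t$ of the $d$ messages are lost.
Let $R^\star(d,t)$ be the least worst-case download per initial codeword, measured in symbols.
Our contributions are the following.
\begin{itemize}
\item \textbf{A lower bound for all $d$ and $t$.}
Theorem~\ref{thm:lower} gives an explicit lower bound on $R^\star(d,t)$ for all merges and splits.
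It assumes neither linearity nor equal downloads.
The proof is based on one convex function, which measures how much a random set of initial parities has in common with the new symbols and the downloaded data.

\item \textbf{One code for all $d$ and $t$.}
Theorem~\ref{thm:universal} gives a single linear code that meets the bound for every pair $(d,t)$ outside a range that we call Case~C.
This range is empty for all merges, for all splits into two codewords, and for all splits with $\ri\le\kf$.
We design only the subcode of the initial code on which the new symbols vanish, using a staircase pattern, and complete it generically to an MDS code.
The coefficients are shown to exist and are not explicit, and helpers may send linear combinations of their subsymbols.

\item \textbf{Tightness.}
In Case~C, a second code meets the bound when $d=\nii$ (Theorem~\ref{thm:caseC}).
Hence, when all nodes are contacted, the cost of tolerating corrupted or silent nodes is determined for all merges and splits.
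Only Case~C with $d<\nii$ is not determined exactly, and there our bounds differ by a factor of less than $1.045$ (Theorem~\ref{thm:tight}).
The formulas of~\cite{MR23,MRsplit,WH26} are the special case $d=\nii$, $t=0$.
\end{itemize}

One might expect an unavailable node to cost no more than having one parity fewer.
This is false.
For a merge with $\rf<\ri\le\ki$, our results give
\begin{equation}\label{eq:intro}
R^\star(d,0)=\rf+(\ki-\rf)\max_{\rf\le a\le\ri}\frac{\rf\,(a+\ki-d)}{a^2},
\end{equation}
where $a$ ranges over integers.
The fault-free cost is $\rf$, and it would still be $\rf$ with one parity fewer.
But when one node is unavailable and the code designer does not know which, the cost is $\rf+(\ki-\rf)\rf/(\ri)^2$, which grows linearly with $\ki$.
Conversion nevertheless remains much cheaper than re-encoding, as Table~\ref{tab:example} illustrates.

\begin{table}[t]
\centering
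\begin{tabular}{l|ccccc}
 & $d=14$ & $d=13$ & $d=12$ & $d=11$ & $d=10$\\ \hline
$t=0$ & $2$ & $3$ & $4$ & $6$ & $10$\\
$t=1$ (one silent helper) & $26/7$ & $51/10$ & $36/5$ & $11$ & --\\
$t=2$ (one corrupted helper) & $6$ & $58/7$ & $12$ & -- & --
\end{tabular}
\caption{The values $R^\star(d,t)$ for merging $[14,10]$ codewords into a codeword with $\rf=2$. One code attains all entries. Re-encoding reads at least $10$ symbols per initial codeword.}
\label{tab:example}
\end{table}

Section~\ref{sec:prelim} defines the model.
Section~\ref{sec:bounds} proves the lower bound, Section~\ref{sec:constructions} gives the constructions, and Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We write $[a]=\{1,\dots,a\}$ and $x^+=\max\{x,0\}$.
An $[n,k]$ \emph{MDS code} over a finite alphabet $\Sigma$, $|\Sigma|\ge2$, is a subset of $\Sigma^n$ whose projection onto any $k$ coordinates is a bijection onto $\Sigma^k$.
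Each coordinate, or \emph{symbol}, is stored on its own node.
If $\Sigma=\F_q^\ell$ and the code is $\F_q$-linear, it is an \emph{MDS array code} with \emph{subpacketization} $\ell$.
Logarithms and entropies are in base $|\Sigma|$, so one symbol has size $1$.

We assume $\ri,\rf\ge1$.
As in~\cite{MRsplit,SCR25,WH26}, we consider \emph{stable} conversions.
In each initial codeword, $\ki$ fixed nodes are left unchanged.
We call them \emph{data nodes} and the other $\ri$ nodes \emph{parity nodes}.
\begin{itemize}
\item In the split regime, $\ki=\lambda\kf$ with $\lambda\ge2$.
The data nodes of one initial codeword are partitioned into $\lambda$ \emph{groups} of size $k=\kf$.
Each group is completed to a final codeword by $\rf$ new symbols.
\item In the merge regime, $\kf=\mu\ki$ with $\mu\ge2$.
The data nodes of $\mu$ initial codewords are completed to one final codeword by $\rf$ new symbols.
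The data nodes of an initial codeword form a single group, and we put $\lambda=1$ and $k=\ki$.
\end{itemize}
The codes and the layout are fixed in advance, so the new symbols do not depend on which nodes are faulty.
In both regimes, we abbreviate
\[
K=\ki=\lambda k,\qquad r=\ri,\qquad n=\nii,\qquad s=\min\{\rf,k\},
\]
and denote the groups of an initial codeword by $P_1,\dots,P_\lambda\subseteq[K]$.

\begin{definition}[$(d,t)$-conversion]\label{def:conv}
Let $K\le d-t\le d\le n$.
In the split regime, a \emph{$(d,t)$-conversion} assigns to every set $D$ of $d$ initial nodes, called \emph{helpers}, functions $\zeta_i^D:\Sigma\to\mathcal Z_i^D$ for $i\in D$.
Helper $i$ sends the value of $\zeta_i^D$ on its symbol.
We require that any $d-t$ of these $d$ messages determine the new symbols.
The \emph{read bandwidth} is
\[
R=\max_D\sum_{i\in D}\log|\mathcal Z_i^D|.
\]
In the merge regime, there is a set of $d$ helpers in each initial codeword, and the functions may depend on all $\mu$ sets.
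Any $d-t$ messages from each codeword must together determine the new symbols, and $R$ is the worst-case total size of the messages divided by $\mu$.
We write $R^\star(d,t)$ for the infimum of $R$ over all alphabets, all pairs of MDS codes, and all $(d,t)$-conversions.
\end{definition}

The nodes outside $D$ are known to be unavailable when the conversion starts, whereas the $t$ lost messages are not known in advance.
All requested messages are counted.
We do not require an unavailable or corrupted data node to be rebuilt; it remains an erasure or an error in a correctly encoded final codeword.
The write bandwidth of a stable conversion does not depend on the code, so only $R$ has to be minimized.

Definition~\ref{def:conv} also covers corrupted helpers.
It says that two initial codewords with different new symbols produce message vectors at Hamming distance greater than $t$.
By the usual minimum-distance argument, for any $0\le e\le t/2$ this is equivalent to being able to compute the new symbols when $e$ messages are arbitrarily wrong and $t-2e$ others are lost.
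For merges, the same holds with these numbers counted in each initial codeword.

Throughout the paper, we put
\[
j=d-K,\qquad h=d-t-K,\qquad\text{so that}\quad 0\le h\le j\le r.
\]

\begin{example}
Consider a merge with $k\ge2$, $\ri=2$ and $\rf=1$, where the new symbol is the sum of all data symbols.
Let data node $v$ store $(x_{v,1},\dots,x_{v,4})\in\F_q^4$.
Put $S_c=\sum_vx_{v,c}$ and $G_c=\sum_v\alpha_vx_{v,c}$, with distinct nonzero $\alpha_v$.
In the style of piggybacking~\cite{RSR17}, let the two parity nodes store
\[
(S_1,\ S_2,\ S_3+G_4,\ G_3)\qquad\text{and}\qquad(S_3,\ S_4,\ S_1+G_2,\ G_1).
\]
Either parity recovers one erased data node, and together they recover two, so the code is MDS.
If both parities are available, their first two subsymbols give $S_1,\dots,S_4$, at cost $1$.
If the second is unavailable, we download every $x_{v,4}$ and the first three subsymbols of the first parity, at cost $(k+3)/4$.
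The other case is symmetric.
By~\eqref{eq:intro}, no code has a smaller worst-case cost with one unavailable node.
\end{example}

We use the following form of Han's inequality~\cite{Han78}.

\begin{lemma}\label{lem:han}
Let $Y_1,\dots,Y_p$ be distinct symbols of a uniformly random codeword of an $[n,K]$ MDS code, and let $O$ be any function of this codeword.
Let $\eta(b)$ be the average of $I(Y_B;O)$ over all $b$-subsets $B\subseteq[p]$.
Then $\eta(0)=0$, and $\eta$ is convex on $\{0,\dots,\min\{p,K\}\}$.
In particular, $\eta(b)/b$ is nondecreasing there for $b\ge1$.
\end{lemma}
\begin{proof}
In this range $H(Y_B)=|B|$.
Hence, for a uniformly random permutation $\tau$ of $[p]$,
\[
\eta(b+1)-\eta(b)=1-\E\,H\bigl(Y_{\tau(b+1)}\mid Y_{\tau(1)},\dots,Y_{\tau(b)},O\bigr).
\]
The expectation is nonincreasing in $b$, by symmetry and because conditioning does not increase entropy.
\end{proof}

In the constructions, we use the standard fact that finitely many nonzero polynomials over $\F_q$ whose degrees sum to less than $q$ are simultaneously nonzero at some point.

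\section{A Family of Information Inequalities and Lower Bounds}\label{sec:bounds}

Let $(X_1,\dots,X_K,Y_1,\dots,Y_r)$ be a uniformly random initial codeword, with data symbols $X_v$ and parity symbols $Y_i$.
In the split regime, let $\Phi_g$ be the tuple of new symbols of group $g$, and let $\Phi=(\Phi_1,\dots,\Phi_\lambda)$.
We need only one property of the final code:
\begin{itemize}
\item[(F)] $\Phi_g$ is a function of $X_{P_g}$, its entropy is at most $s$, and together with any $k-s$ symbols of $X_{P_g}$ it determines $X_{P_g}$.
\end{itemize}
We will bound the \emph{average} bandwidth when the helpers are all data nodes and a uniformly random set $J$ of $j$ parity nodes.

This also covers merges.
Choose such a set $J$ independently in each initial codeword.
Single out one codeword, and fix the contents and the helper sets of the others.
The tuple of new symbols is then a function $\Phi_1$ of the chosen codeword that satisfies (F) with $\lambda=1$, and any $d-t$ messages from this codeword determine it.
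So the bound applies to the average download from each of the $\mu$ codewords.

\subsection{A Family of Information Inequalities}

For a given $J$, let $U_v$ be the message of data node $v$, let $U=(U_1,\dots,U_K)$, and let $Z_i$ be the message of parity node $i\in J$.
These variables depend on $J$.
Entropies are computed for fixed index sets, and $\E$ denotes the average over $J$ and any other random index sets.
Define
\[
\beta=\E\,\frac1K\sum_{v\in[K]}H(U_v),\qquad
\sigma=\E\,\frac1j\sum_{i\in J}H(Z_i),\qquad
\varphi=\E\,\frac1\lambda\sum_{g\in[\lambda]}H(\Phi_g\mid U_{P_g}),
\]
with $\sigma=0$ if $j=0$.
Then $\beta,\sigma\in[0,1]$ and
\begin{equation}\label{eq:objective}
R\ge K\beta+j\sigma.
\end{equation}
The groups are independent, so $\E\,H(\Phi\mid U)=\lambda\varphi$.
For $A\subseteq[K]$, we write $\overline A=[K]\setminus A$.

The first lemma consists of cut-set bounds.
Its fault-free versions appear in~\cite{MRsplit,SCR25}.

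\begin{lemma}\label{lem:cut}
We have $\varphi\ge s(1-\beta)$.
Moreover, for every real $z$ with $0\le z\le\min\{t,\lambda s\}$,
\begin{equation}\label{eq:cut}
(\lambda s-z)\beta+(h+z)\sigma\ge\lambda s.
\end{equation}
\end{lemma}
\begin{proof}
For an $s$-subset $S\subseteq P_g$, property (F) gives
\[
H(\Phi_g\mid U_{P_g})\ge H(\Phi_g\mid U_S,X_{P_g\setminus S})=H(X_S\mid U_S)=s-\sum_{v\in S}H(U_v).
\]
Averaging over $S$, $g$ and $J$ proves the first claim.

Since \eqref{eq:cut} is affine in $z$, we may assume that $z$ is an integer.
Let $S$ consist of $s$ nodes from each group, and let $S'\subseteq S$ and $B\subseteq J$ have sizes $z$ and $h+z$.
The sets $S'$ and $J\setminus B$ contain $t$ helpers in total, so their messages are not needed.
Thus $X_{\overline S}$, $U_{S\setminus S'}$ and $Z_B$ determine $\Phi$, and then $X_S$ by (F).
Therefore
\[
\lambda s=H(X_S\mid X_{\overline S})\le\sum_{v\in S\setminus S'}H(U_v)+\sum_{i\in B}H(Z_i).
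\]
Averaging over $S$, $S'$, $B$ and $J$ gives \eqref{eq:cut}.
\end{proof}

For $0\le b\le\min\{j,K\}$, let $B$ be a uniformly random $b$-subset of $J$, and define
\[
\psi(b)=\E\,I(Y_B;\Phi,U).
\]
By Lemma~\ref{lem:han}, applied for each $J$, the function $\psi$ is convex and $\psi(0)=0$.
The next lemma bounds $\psi$ from below using the correctness of the conversion, and from above using the MDS property of the initial code.
Restricting attention to $m$ of the groups is the entropic counterpart of the coordinate projections of Wang and Hu~\cite{WH26}.
The new point is that $a$ may exceed $j$, so that parity nodes that take no part in the conversion still constrain it.

\begin{lemma}\label{lem:psi}
\begin{enumerate}
\item[(a)] For $0\le b\le\min\{h,K\}$, we have $\psi(b)+(h-b)\sigma\ge\lambda\varphi$.
\item[(b)] For integers $1\le m\le\lambda$, $ms\le a\le\min\{r,mk\}$ and $1\le b\le\min\{a,j\}$, we have
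\[
\psi(b)\le\frac{b}{a}\,ms+a\beta+m(\varphi-s).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $B\subseteq B'\subseteq J$ with $|B|=b$ and $|B'|=h$.
The $d-t$ messages $U,Z_{B'}$ determine $\Phi$, so
\[
H(\Phi\mid U)=I(\Phi;Z_{B'}\mid U)\le I(\Phi;Y_B\mid U)+\sum_{i\in B'\setminus B}H(Z_i).
\]
The first term on the right is at most $I(Y_B;\Phi,U)$.
Now average.

(b) Let $G$ be a set of $m$ groups.
Let $A$ be a set of $a$ data nodes in these groups, with at least $s$ nodes in each of them.
Put $O=(X_{\overline A},\Phi_G)$.
Since $(\Phi,U)$ is a function of $(O,U_A)$,
\begin{equation}\label{eq:twoterms}
I(Y_B;\Phi,U)\le I(Y_B;O)+H(U_A\mid O).
\end{equation}
For every set $B'$ of $a$ parity nodes, available or not, the $K$ symbols $Y_{B'},X_{\overline A}$ are independent.
Hence $I(Y_{B'};O)=I(Y_{B'};\Phi_G\mid X_{\overline A})\le ms$.
The variable $O$ does not depend on $J$, and after averaging over $J$, the set $B$ is a uniformly random $b$-subset of all $r$ parity nodes.
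Lemma~\ref{lem:han} therefore gives
\[
\E\,I(Y_B;O)\le\frac ba\,ms.
\]
For the second term in \eqref{eq:twoterms}, note that $H(\Phi_G\mid X_{\overline A})\ge ms$ by (F), because $A$ contains $s$ nodes of each group in $G$.
Thus
\begin{align*}
H(U_A\mid O)&=H(U_A\mid X_{\overline A})+H(\Phi_G\mid U_A,X_{\overline A})-H(\Phi_G\mid X_{\overline A})\\
&\le\sum_{v\in A}H(U_v)+\sum_{g\in G}H(\Phi_g\mid U_{P_g})-ms.
\end{align*}
Finally, randomize $(G,A)$, independently of $J$ and $B$, by permuting the groups and the nodes within each group.
Each data node then lies in $A$ with probability $a/K$, and each group lies in $G$ with probability $m/\lambda$.
So the last bound has average $a\beta+m\varphi-ms$.
\end{proof}

Eliminating $\psi$ and $\varphi$ gives the inequalities that we need.

\begin{lemma}\label{lem:family}
Assume $h\ge1$, and let $1\le m\le\lambda$.
\begin{enumerate}
\item[(a)] If $\max\{ms,h\}\le a\le\min\{r,mk\}$, then
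\begin{equation}\label{eq:I}
\frac{\lambda s(1-\beta)}{h}\le\frac{ms}{a}+\frac{(a-ms)\beta}{\min\{a,j\}}.
\end{equation}
\item[(b)] If $mk\le h$, then
\begin{equation}\label{eq:II}
mk\beta+(h-mk)\sigma\ge(\lambda-m)s(1-\beta).
\end{equation}
\item[(c)] If $m<\lambda$, $j=mk+\delta$ with $s\le\delta\le k$, and $h=mk+\theta\delta$ with $0\le\theta\le1$, then
\begin{equation}\label{eq:III}
h\beta\ge(\lambda-m-\theta)s(1-\beta).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $b=\min\{a,j\}$, so that $h\le b\le K$.
Convexity and Lemma~\ref{lem:psi}(a) give $\psi(b)\ge\frac bh\psi(h)\ge\frac bh\lambda\varphi$.
By Lemma~\ref{lem:psi}(b),
\[
\Bigl(\frac{b\lambda}{h}-m\Bigr)\varphi\le\frac ba\,ms+a\beta-ms.
\]
The coefficient of $\varphi$ is nonnegative.
Substituting $\varphi\ge s(1-\beta)$ and dividing by $b$ gives \eqref{eq:I}.

(b) Lemma~\ref{lem:psi}(b) with $a=b=mk$ gives $\psi(mk)\le mk\beta+m\varphi$.
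By Lemma~\ref{lem:psi}(a), the left side of \eqref{eq:II} is therefore at least $(\lambda-m)\varphi\ge(\lambda-m)s(1-\beta)$.

(c) Lemma~\ref{lem:psi}(b) with $m+1$ groups and $a=b=j$ gives $\psi(j)\le j\beta+(m+1)\varphi$.
By convexity,
\[
\lambda\varphi\le\psi(h)\le(1-\theta)\psi(mk)+\theta\psi(j)\le h\beta+(m+\theta)\varphi.
\]
Since $\lambda-m-\theta\ge0$, we may again substitute $\varphi\ge s(1-\beta)$.
\end{proof}

\subsection{Lower Bounds for All $d$ and $t$}\label{subsec:lower}

Let $\bar a=\max\{s,\min\{r,k\}\}$.
For an integer $p\ge1$ and $x\in[0,1]$, define
\begin{equation}\label{eq:f}
f_p(x)=\min_{s\le a\le\bar a}\left(\frac sa+\frac{(a-s)x}{\min\{a,p\}}\right),
\end{equation}
where $a$ ranges over integers.
Each term is at least $x+s(1-x)/a$, with equality if $a\le p$, and the term $a=s$ equals $1$.
Hence $f_p$ is nondecreasing and $x\le f_p(x)\le1$.

When $k<h<K$, we also define
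\[
m=\Bigl\lceil\frac hk\Bigr\rceil-1,\qquad
\delta=j-mk,\qquad
\theta=\frac{h-mk}{\delta},\qquad
\Gamma=\frac{j\,(mk+(\lambda-m)s)}{K(h-mk)}.
\]
Then $1\le m<\lambda$ and $0<\theta\le1$.
We distinguish three cases.
\begin{itemize}
\item \textbf{Case A:} $js\ge hk$.
\item \textbf{Case C:} $k<h<K$, $\delta<k$ and $\Gamma<1$.
\item \textbf{Case B:} all other pairs $(d,t)$.
\end{itemize}
In Case~C we have $Ks<j\lambda s\le j(mk+(\lambda-m)s)<K(h-mk)$.
This gives $js<hk$, so the cases are disjoint.
It also gives $s<\delta$.

Put
\begin{equation}\label{eq:RA}
\beta_\cA=\sigma_\cA=\frac{\lambda s}{\lambda s+h},\qquad R_\cA=\frac{d\,\lambda s}{\lambda s+h}.
\end{equation}
In Cases B and C, where $h\ge1$, put
\begin{equation}\label{eq:RB}
\beta_\cB=\max_{s\le a\le\bar a}\frac{\bigl(\lambda s/h-s/a\bigr)^+}{\lambda s/h+(a-s)/\min\{a,j\}},\qquad
\sigma_\cB=\frac{\lambda s(1-\beta_\cB)}{h},\qquad
R_\cB=K\beta_\cB+j\sigma_\cB.
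\end{equation}
Equivalently, $\beta_\cB$ is the least $x\ge0$ such that
\begin{equation}\label{eq:least}
\frac{\lambda s(1-x)}{h}\le f_j(x).
\end{equation}
In Case C, put
\begin{equation}\label{eq:RC}
\beta_\cC=\frac{(\lambda-m-\theta)s}{h+(\lambda-m-\theta)s},\qquad
\sigma_\cC=\beta_\cC+\frac{s(1-\beta_\cC)}{\delta},\qquad
R_\cC=K\beta_\cC+j\sigma_\cC.
\end{equation}

\begin{thm}\label{thm:lower}
Consider a stable merge or split of MDS codes over any alphabet, linear or not.
The read bandwidth of every $(d,t)$-conversion satisfies
\[
R\ge\begin{cases}
R_\cA&\text{in Case A},\\
R_\cB&\text{in Case B},\\
R_\cC&\text{in Case C}.
\end{cases}
\]
\end{thm}
\begin{proof}
By \eqref{eq:objective}, it suffices to bound $K\beta+j\sigma$.

\emph{Case A.}
Put $z=(j\lambda s-Kh)/d$.
Then $0\le z\le\lambda s$, and $z\le K(j-h)/d\le t$.
We have $\lambda s-z=K(\lambda s+h)/d$ and $h+z=j(\lambda s+h)/d$.
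So \eqref{eq:cut} states that $K\beta+j\sigma\ge R_\cA$.

\emph{Case B.}
Inequality \eqref{eq:cut} with $z=0$ gives
\begin{equation}\label{eq:sigma}
\frac{\lambda s(1-\beta)}h\le\sigma\le1.
\end{equation}
Since $js<hk$, the function $Kx+j\lambda s(1-x)/h$ is increasing.
Hence the claim holds whenever $\beta\ge\beta_\cB$, that is, whenever $x=\beta$ satisfies \eqref{eq:least}.

Suppose first that $h\le k$, so that $h\le\min\{r,k\}$.
We compare $\lambda s(1-\beta)/h$ with each term of $f_j(\beta)$.
For $a=s$, we use \eqref{eq:sigma}.
For $a>s$ with $a\ge h$, we use \eqref{eq:I} with one group.
For $s<a<h$, the term is $\beta+s(1-\beta)/a$, which is at least the term with $a=h$.
Thus \eqref{eq:least} holds for $x=\beta$.

Now suppose that $h>k$.
Then $\bar a=k<j$ and $f_j(x)=x+s(1-x)/k$.
If $h\ge K$, then $\beta_\cB=0$ and we are done.
So let $k<h<K$.
If $\delta\ge k$, then \eqref{eq:I} with $m+1$ groups and $a=(m+1)k\le j$ is exactly \eqref{eq:least} for $x=\beta$.

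There remains the possibility that $\delta<k$, $\Gamma\ge1$ and $\beta<\beta_\cB$.
If $(\beta_0,\sigma_0)$ is any point at which \eqref{eq:II} holds with equality, then
\[
(mk+(\lambda-m)s)(\beta-\beta_0)+(h-mk)(\sigma-\sigma_0)\ge0,
\]
and therefore
\begin{equation}\label{eq:slope}
K\beta+j\sigma\ge K\beta_0+j\sigma_0+K(1-\Gamma)(\beta-\beta_0).
\end{equation}
For $k<h<K$ we have $\beta_\cB>0$, so \eqref{eq:least} is an equality at $\beta_\cB$:
\begin{equation}\label{eq:P}
\sigma_\cB=\frac{\lambda s(1-\beta_\cB)}{h}=\beta_\cB+\frac{s(1-\beta_\cB)}k.
\end{equation}
The left side of \eqref{eq:II} equals $h\sigma-mk(\sigma-\beta)$, so \eqref{eq:II} is an equality at $(\beta_\cB,\sigma_\cB)$.
With this choice of $(\beta_0,\sigma_0)$, the last term of \eqref{eq:slope} is nonnegative, which proves the claim.

\emph{Case C.}
Inequality \eqref{eq:III} states that $\beta\ge\beta_\cC$.
At $(\beta_\cC,\sigma_\cC)$, the left side of \eqref{eq:II} equals $h\beta_\cC+\theta s(1-\beta_\cC)=(\lambda-m)s(1-\beta_\cC)$.
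So \eqref{eq:slope} applies with $(\beta_0,\sigma_0)=(\beta_\cC,\sigma_\cC)$, and its last term is nonnegative because $\Gamma<1$.
\end{proof}

\begin{remark}\label{rem:known}
Let $d=n$, $t=0$ and $\rf<k$, so that $j=h=r$.
Then $R_\cB$ is the merge bandwidth of~\cite{MR23} if $\lambda=1$, and the split bandwidth of~\cite{MRsplit} if $\lambda\ge2$ and $r\le k$.
For splits with $r>k$, Case~B gives the first two cases of~\cite[Theorem~1]{WH26}, and Case~C gives the third.

The value $R_\cA$ is the cut-set bound for repairing $\lambda s$ nodes of an MDS code from $d$ helpers with $t/2$ errors; see~\cite{YB17}.
For $j\ge1$, Case~A is the range $t/j\ge1-s/k$.
So beyond this threshold, conversion is no cheaper than repair.
If $\rf\ge k$, then $R_\cA=dK/(d-t)$, which is the fractional decoding bound of Tamo, Ye and Barg~\cite{TYB20}.
\end{remark}

\section{Constructions Attaining the Lower Bounds}\label{sec:constructions}

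In this section, we prove the following two theorems.

\begin{thm}\label{thm:universal}
For all merge or split parameters there is an integer $\ell$, bounded in terms of $\lambda$, $\ri$ and $\rf$ only, with the following property.
For every prime power $q>\max\{\nf,4^{n+1}r^2\ell\}$, there is one pair of MDS array codes over $\F_q$ with subpacketization $\ell$ that has a linear $(d,t)$-conversion for every $K\le d-t\le d\le n$, with read bandwidth at most $R_\cA$ in Case A and at most $R_\cB$ in Cases B and C.
\end{thm}

\begin{thm}\label{thm:caseC}
If the pair $(d,t)=(n,t)$ is in Case C, then over every sufficiently large finite field there is a pair of MDS array codes with a linear $(n,t)$-conversion of read bandwidth $R_\cC$.
\end{thm}

An array code over $\F_{q^c}$ is an array code over $\F_q$ with $c$ times the subpacketization and the same bandwidth in symbols.
So these bandwidths are attained over every finite field, including $\F_2$.

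\subsection{The Common Framework}

\subsubsection{Construction of the final code}

Let $\alpha$ be a primitive element of $\F_q$, where $q>\nf$.
The final code consists of $\ell$ interleaved copies of the Reed--Solomon code with parity-check matrix $(\alpha^{iv})_{0\le i<\rf,\,0\le v<\nf}$.
The data nodes occupy its first $\kf$ positions, group after group.
Let $H_0$ consist of the first $k$ columns of this matrix.
In a merge, every later block of $k$ data columns is a diagonal matrix times $H_0$.
Thus, in both regimes, the new symbols are a linear function of the products of $H_0$ with the data of each group.

Write the data of an initial codeword as a matrix $X\in\F_q^{K\times\ell}$ with one row $X_v$ for each data node.
Let
\[
N=\{x\in\F_q^K:\ H_0x_{P_g}=0\text{ for all }g\in[\lambda]\},
\]
and let $N^\ell$ be the space of $K\times\ell$ matrices with all columns in $N$.
It suffices to recover $X$ modulo $N^\ell$ from each initial codeword.
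The matrix $H_0$ has rank $s$, and any $s$ of its columns are independent.
Hence the subspace $N(A)$ of vectors in $N$ supported on $A\subseteq[K]$ has dimension
\[
\nu(A)=\sum_{g\in[\lambda]}\bigl(|A\cap P_g|-s\bigr)^+.
\]
In particular, $\dim N=K-\lambda s$.

\subsubsection{Construction of the initial code from a seed}

\begin{definition}[Seed]
A \emph{seed} of subpacketization $\ell$ is a subspace
\[
\cS=\{(X,\pi_1(X),\dots,\pi_r(X)):X\in N^\ell\}\subseteq(\F_q^\ell)^n,
\]
where the $\pi_i:N^\ell\to\F_q^\ell$ are linear, such that no nonzero word of $\cS$ is supported on $r$ or fewer nodes.
\end{definition}

Equivalently, the maps $\pi_i$ satisfy the following condition:
\begin{equation}\label{eq:seed}
(\pi_i)_{i\in B}\text{ is injective on }N(A)^\ell\quad\text{for all }A\subseteq[K],\ B\subseteq[r]\text{ with }|A|=|B|.
\end{equation}
There are at most $2^n$ such pairs $(A,B)$.
The node-wise direct sum of $M$ copies of a seed is a seed of subpacketization $M\ell$.

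A \emph{query} consists of a helper set $D$, an integer $t$, and surjective linear maps $\zeta_i:\F_q^\ell\to\F_q^{b_i}$ for $i\in D$.
We call it \emph{admissible} for $\cS$ if there is a subspace $\cS'\subseteq\cS$ on which all messages vanish, such that
\begin{equation}\label{eq:admissible}
\sum_{i\in D\setminus T}b_i\ge K\ell-\dim\cS'\qquad\text{for all }T\subseteq D\text{ with }|T|=t.
\end{equation}
The next lemma shows that this dimension count is enough, and that different queries never conflict.

\begin{lemma}[Completion]\label{lem:completion}
Let $\cS$ be a seed, and let $Q$ admissible queries be given.
If $q>(Q+1)2^nr\ell$, there is an $[n,K]$ MDS array code $\mathcal C^I\supseteq\cS$ such that, for each of the queries, any $|D|-t$ of the messages determine $X$ modulo $N^\ell$.
\end{lemma}
\begin{proof}
Consider two kinds of subspaces of $(\F_q^\ell)^n$.
For each set of $r$ nodes, take the space of words supported on it.
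For each query and each $t$-subset $T\subseteq D$, take the space of words $c$ with $\zeta_i(c_i)=0$ for all $i\in D\setminus T$.
A space of the first kind has dimension $r\ell$.
A space of the second kind contains $\cS'$ and, by \eqref{eq:admissible}, has dimension at most $r\ell+\dim\cS'$.
So the image of each of these spaces in $(\F_q^\ell)^n/\cS$ has dimension at most $r\ell$.

For a linear map $\Theta:(\F_q^\ell)^n/\cS\to\F_q^{r\ell}$, injectivity on one such image follows from the nonvanishing of a minor, which is a nonzero polynomial of degree at most $r\ell$ in the entries of $\Theta$.
There are at most $(Q+1)2^n$ images, so some $\Theta$ is injective on all of them.
Let $\mathcal C^I=\{c:\Theta(c+\cS)=0\}$.
Then $\mathcal C^I$ meets each of our spaces inside $\cS$.

A space of the first kind meets $\cS$ trivially.
Hence $\Theta$ is surjective, $\dim\mathcal C^I=K\ell$, and $\mathcal C^I$ has no nonzero word supported on $r$ nodes.
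So $\mathcal C^I$ is MDS.
If two codewords give the same messages on $D\setminus T$, their difference lies in a space of the second kind and therefore in $\cS$.
Their data then agree modulo $N^\ell$.
\end{proof}

\subsection{Cases A and B: One Code for All $d$ and $t$}

\subsubsection{Construction of the seed}

Let $L=\operatorname{lcm}(1,\dots,\bar a)$, and define the integers
\[
L_a=\frac{sL}{a(a-1)}\qquad(s<a\le\bar a).
\]
They decrease with $a$, and
\begin{equation}\label{eq:telescope}
\sum_{s<a'\le a}L_{a'}=\Bigl(1-\frac sa\Bigr)L.
\end{equation}
Layers whose sizes telescope in this way are also used in communication-efficient secret sharing~\cite{HLKB16,BR18}.
Choose $rL$ vectors $w_{i,y}\in\F_q^L$, for $i\in[r]$ and $y\in[L]$, any $L$ of which are independent; columns of a Vandermonde matrix will do.
For $X\in N^L$, each vector $Xw_{i,y}$ lies in $N$.
Given linear functionals $\xi_{i,a,y}$ on $N$, define
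\begin{equation}\label{eq:stair}
\pi_i(X)=\bigl(\xi_{i,a,y}(Xw_{i,y})\bigr)_{s<a\le\bar a,\ 1\le y\le L_a},
\end{equation}
padded with zeros to length $L$.
The coordinates of $\pi_i$ form a staircase whose row $a$ has length $L_a$.
All of column $y$ vanishes once $Xw_{i,y}=0$, and the tallest columns come first.

\begin{lemma}\label{lem:stairseed}
If $q>2^nrL$, the functionals $\xi_{i,a,y}$ can be chosen so that \eqref{eq:stair} defines a seed.
\end{lemma}
\begin{proof}
For a fixed pair $(A,B)$, condition \eqref{eq:seed} says that some maximal minor, of degree at most $rL$ in the coefficients of the functionals, is nonzero.
It therefore suffices to satisfy the condition for one pair at a time.

Let $\nu=\nu(A)$.
We may assume $\nu\ge1$, and then $\bar a=\min\{r,k\}>s$.
Put $a_0=\min\{\nu+s,\bar a\}$.
We claim that
\[
|A|\Bigl(1-\frac s{a_0}\Bigr)\ge\nu.
\]
If $a_0=\nu+s$, this follows from $|A|\ge\nu+s$.
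If $a_0=\bar a$, then each $a_g=|A\cap P_g|$ is at most $\bar a$, so $(a_g-s)^+\le a_g(1-s/\bar a)$, and we sum over $g$.

Consider the triples $(i,a,y)$ with $i\in B$, $s<a\le a_0$ and $1\le y\le L_a$.
By the claim and \eqref{eq:telescope}, there are at least $\nu L$ of them.
At most $a_0-s\le\nu$ of them share the same pair $(i,y)$.
List them so that triples with the same pair are consecutive.
Let $\chi_1,\dots,\chi_\nu$ be functionals on $N$ that restrict to a basis of the dual of $N(A)$.
Assign them cyclically, along the list, as the values of $\xi_{i,a,y}$.
(A similar cyclic assignment selects the anchor rows in~\cite{WH26}.)
Each $\chi_c$ is then paired with at least $L$ distinct vectors $w_{i,y}$, and these span $\F_q^L$.
If $X\in N(A)^L$ and $\pi_i(X)=0$ for all $i\in B$, it follows that $\chi_c(Xw)=0$ for all $c$ and all $w\in\F_q^L$.
Hence $X=0$.
\end{proof}

Let $\cS$ be the direct sum of $M$ copies of this seed, so that $\ell=ML$.
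We continue to write $\pi_i$ for its parity maps.
For a subspace $V\subseteq\F_q^\ell$, let
\[
N_V=\{X\in N^\ell:Xw=0\text{ for all }w\in V\}.
\]
If $\dim V=x\ell$, then $\dim N_V=(K-\lambda s)(1-x)\ell$, and so
\begin{equation}\label{eq:codim}
K\ell-\dim N_V=\bigl(Kx+\lambda s(1-x)\bigr)\ell.
\end{equation}
The staircase realizes the function $f_p$ from the lower bound, for every set of $p$ parity nodes and every $p$.

\begin{lemma}\label{lem:profile}
Let $1\le p\le r$, let $x\in[0,1]$ be rational, and let $M$ be a multiple of a suitable integer depending only on $x,p,s,\bar a$.
For every set $J$ of $p$ parity nodes there is a subspace $V$ of dimension $x\ell$ such that
\[
\dim\pi_i(N_V)\le\bigl(1-f_p(x)\bigr)\ell\qquad\text{for all }i\in J.
\]
\end{lemma}
\begin{proof}
We first find the vertices of the graph of the piecewise linear function $f_p$.
Among the terms of \eqref{eq:f} with $a\le p$, the one with the largest $a$ is the smallest.
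For $a>\max\{s,p\}$, term $a$ minus term $a-1$ equals $x/p-L_a/L$.
This vanishes at $x=pL_a/L$, a number that is less than $1$ and decreases with $a$.
So the vertices are
\[
\Bigl(0,\frac s{\bar a}\Bigr),\qquad(1,1),\qquad
\Bigl(\frac{pL_a}L,\ \frac sa+\frac{(a-s)L_a}L\Bigr)\quad\text{for }\max\{s,p\}<a\le\bar a.
\]
Each vertex is realized in a single copy of the seed.
For the first, take $V=0$ and use \eqref{eq:telescope}.
For the second, take $V=\F_q^L$.
For the vertex indexed by $a$, let $V$ be spanned by the $pL_a$ independent vectors $w_{i,y}$ with $i\in J$ and $y\le L_a$.
For $i\in J$, the first $L_a$ columns of the staircase vanish on $N_V$.
The number of remaining staircase coordinates is
\[
\sum_{s<a'\le a}(L_{a'}-L_a)=\Bigl(1-\frac sa\Bigr)L-(a-s)L_a,
\]
as required.
A general point $(x,f_p(x))$ is a rational convex combination of two adjacent vertices.
Use their subspaces in the corresponding proportions of the $M$ copies, and let $V$ be the direct sum.
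\end{proof}

\subsubsection{Conversion and field size}

The lower bound used only helper sets that contain all data nodes.
The following lemma will show that the other helper sets cost no more.

\begin{lemma}\label{lem:monotone}
For every $x\in[0,1]$, the quantity $p\,(f_p(x)-x)$ is nondecreasing in $p$.
\end{lemma}
\begin{proof}
This quantity is $\min_{s\le a\le\bar a}E_a(p)$, where
\[
E_a(p)=\begin{cases}
p\,(s/a-x)+(a-s)x,&p\le a,\\
p\,s(1-x)/a,&p\ge a.
\end{cases}
\]
Let $a$ minimize $E_a(p+1)$.
If $a\le p$ or $x\le s/a$, then $E_a(p)\le E_a(p+1)$.
Otherwise $p<a\le\bar a$ and $E_a$ is decreasing on $[p,a]$, so
\[
E_a(p+1)\ge E_a(a)=s(1-x)\ge\min\{s,p\}(1-x)=E_{\max\{s,p\}}(p).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Fix $(d,t)$.
Let $(\beta,\sigma)=(\beta_\cA,\sigma_\cA)$ in Case~A, and $(\beta,\sigma)=(\beta_\cB,\sigma_\cB)$ otherwise.
In all cases, $h\sigma=\lambda s(1-\beta)$ and $\beta\le\sigma$.
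For the latter in Cases B and C, note that $\beta_\cA$ satisfies \eqref{eq:least}, so $\beta_\cB\le\beta_\cA\le\sigma_\cB$.

Let $D$ be a set of $d$ helpers that omits $z$ data nodes.
It contains a set $J$ of $p=j+z$ parity nodes.
If $p=0$, then $\beta=1$, and we download all data; this query is admissible with $\cS'=0$.
So assume $p\ge1$.
Put $\sigma'=\beta$ in Case~A, and otherwise put
\[
\sigma'=\beta+\frac h{h+z}(\sigma-\beta).
\]
Since $h\le j$, we have in all cases
\begin{equation}\label{eq:sigmaprime}
\sigma'\ge\beta,\qquad(h+z)(\sigma'-\beta)=h(\sigma-\beta),\qquad p(\sigma'-\beta)\le j(\sigma-\beta).
\end{equation}
Moreover, $\sigma'\le f_p(\beta)$.
This is clear in Case~A.
In the other cases, \eqref{eq:least} and Lemma~\ref{lem:monotone} give
\[
p(\sigma'-\beta)\le j(\sigma-\beta)\le j(f_j(\beta)-\beta)\le p(f_p(\beta)-\beta).
\]

Let $V$ be the subspace given by Lemma~\ref{lem:profile} for $J$ and $x=\beta$.
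Each data helper $v$ sends the $\beta\ell$ values $X_vw$, where $w$ runs through a basis of $V$.
Each parity helper $i$ applies a surjective linear map onto $\F_q^{\sigma'\ell}$ that vanishes on $\pi_i(N_V)$.
Such a map exists because $\sigma'\le f_p(\beta)$.
All messages vanish on the subspace $\cS'\subseteq\cS$ of words with $X\in N_V$.

No message is longer than $\sigma'\ell$.
So after the loss of any $t$ messages, the number of remaining subsymbols is at least
\[
\bigl((K-z)\beta+(h+z)\sigma'\bigr)\ell=(K\beta+h\sigma)\ell=\bigl(K\beta+\lambda s(1-\beta)\bigr)\ell,
\]
where we used \eqref{eq:sigmaprime}.
By \eqref{eq:codim}, the query is admissible.
Its total size in symbols is
\[
d\beta+p(\sigma'-\beta)\le d\beta+j(\sigma-\beta)=K\beta+j\sigma,
\]
which is $R_\cA$ or $R_\cB$, respectively.

The numbers $s,\bar a,p,\beta,\sigma'$ that occur lie in a finite set of rationals determined by $\lambda$, $\ri$ and $\rf$.
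So one value of $M$, bounded in terms of these three parameters, makes all message lengths integers and serves all uses of Lemma~\ref{lem:profile}.
We obtain at most $(r+1)2^n$ queries, one for each pair $(D,t)$, all admissible for the same seed.
The assumed bound on $q$ allows us to apply Lemmas~\ref{lem:stairseed} and~\ref{lem:completion}, which give the initial code.
In a merge, each initial codeword uses the query for its own helper set.
\end{proof}

\subsection{Case C with $d=\nii$}

Here $r=j=mk+\delta$ with $s<\delta<k$.
As in the third construction of Wang and Hu~\cite{WH26}, which handles $t=0$, it pays to download more than the new symbols require from the parity nodes.

\subsubsection{Construction of the seed}

The seed has subpacketization $\delta$.
Put $\gamma=ms(k-\delta)$.
Given linear maps
\[
\rho:N^\delta\to\F_q^\gamma,\qquad\pi_i':N^\delta\to\F_q^{\delta-s},\qquad\omega_i:\F_q^\gamma\to\F_q^s,
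\]
define $\pi_i(X)=\bigl(\pi_i'(X),\ \omega_i(\rho(X))\bigr)$.

\begin{lemma}\label{lem:seedC}
If $q>2^{n+1}r\delta$, these maps can be chosen so that the $\pi_i$ define a seed.
\end{lemma}
\begin{proof}
The relevant minors have degree at most $2r\delta$, so it again suffices to satisfy \eqref{eq:seed} for one pair $(A,B)$.
Let $a=|A|=|B|\le r$, $a_g=|A\cap P_g|$ and $\nu=\nu(A)$.
The maps $\pi_i'$ with $i\in B$ supply $a(\delta-s)$ arbitrary functionals.
Taking the $\omega_i$ to select coordinates of $\rho$ supplies $\min\{as,\gamma\}$ more.
Since $\dim N(A)^\delta=\delta\nu$, we need
\[
\delta\nu-a(\delta-s)\le\min\{as,\gamma\}.
\]
The left side is at most $as$ because $\nu\le a$.
To compare it with $\gamma$, write it as
\[
as-\delta(a-\nu)=\sum_{g\in[\lambda]}\bigl(sa_g-\delta\min\{a_g,s\}\bigr).
\]
If more than $m$ groups have $a_g>s$, this is at most $rs-(m+1)s\delta=\gamma$.
Otherwise, the terms with $a_g\le s$ are nonpositive, and each of the at most $m$ other terms is at most $s(k-\delta)$.
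The sum is again at most $\gamma$.
\end{proof}

\subsubsection{Conversion}

\begin{proof}[Proof of Theorem~\ref{thm:caseC}]
Write $(\beta,\sigma)=(\beta_\cC,\sigma_\cC)$.
Let $\cS$ be the direct sum of $M$ copies of the seed from Lemma~\ref{lem:seedC}, where $\beta M$ is an integer, so that $\ell=M\delta$.
Every node sends all its subsymbols in the first $\beta M$ copies.
Every parity node also sends its last $s$ subsymbols in each of the other copies.
Thus a data node sends $\beta\ell$ subsymbols and a parity node sends $\sigma\ell$, and the bandwidth is $R_\cC$.

Let $\cS'$ consist of the words of $\cS$ that are zero in the first $\beta M$ copies and satisfy $\rho(X)=0$ in each of the others.
All messages vanish on $\cS'$, and
\[
K\ell-\dim\cS'\le\Bigl(K\beta+(1-\beta)\bigl(\lambda s+\gamma/\delta\bigr)\Bigr)\ell.
\]
Since $\sigma\ge\beta$, at least $(K\beta+h\sigma)\ell$ subsymbols remain after the loss of $t$ messages.
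From \eqref{eq:RC} and $h=mk+\theta\delta$, we get
\[
h\sigma=(1-\beta)\Bigl((\lambda-m-\theta)s+\frac{hs}\delta\Bigr)=(1-\beta)\Bigl(\lambda s+\frac\gamma\delta\Bigr).
\]
So the query is admissible, and Lemma~\ref{lem:completion} gives the initial code.
\end{proof}

\subsection{Tightness}

\begin{thm}\label{thm:tight}
For stable merges and splits of MDS codes and all $K\le d-t\le d\le n$,
\[
R^\star(d,t)=\begin{cases}
R_\cA&\text{in Case A},\\
R_\cB&\text{in Case B},\\
R_\cC&\text{in Case C with }d=n.
\end{cases}
\]
Throughout Case C, we have $R_\cC\le R^\star(d,t)\le R_\cB<1.045\,R_\cC$.
Case C does not occur for merges, for splits with $\lambda=2$, or for splits with $\ri\le\kf$.
For these parameters, the pair of codes in Theorem~\ref{thm:universal} is optimal for all $(d,t)$ simultaneously.
\end{thm}
\begin{proof}
The exact values and the inequalities $R_\cC\le R^\star(d,t)\le R_\cB$ follow from Theorems~\ref{thm:lower}, \ref{thm:universal} and~\ref{thm:caseC}.

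Case~C requires $k<h<K$, which is impossible if $\lambda=1$ or $r\le k$.
If $\lambda=2$, it requires $m=1$ and $j<2k$.
But then $K(h-k)\le2k(j-k)<jk$, so $\Gamma>1$.

It remains to compare $R_\cB$ and $R_\cC$ in Case~C.
By \eqref{eq:P} and \eqref{eq:RC},
\[
\frac{\beta_\cB}{1-\beta_\cB}=\frac{s(\lambda-h/k)}h,\qquad
\frac{\beta_\cC}{1-\beta_\cC}=\frac{s(\lambda-m-\theta)}h.
\]
Since $h/k\le m+\theta$, we have $\beta_\cC\le\beta_\cB$.
Put
\[
\Omega_\cB=\frac{hR_\cB}{s(1-\beta_\cB)}=\lambda(K+t),\qquad
\Omega_\cC=\frac{hR_\cC}{s(1-\beta_\cC)}=d(\lambda-m-\theta)+\frac{jh}\delta.
\]
Then $R_\cC/R_\cB\ge\Omega_\cC/\Omega_\cB$ and $\Omega_\cB\ge\lambda^2k$.
Substituting $d=K+j$, $t=j-h$ and $h=mk+\theta\delta$ gives
\[
\Omega_\cB-\Omega_\cC=(k-\delta)\Bigl(\lambda\theta-\frac{jm}\delta\Bigr)
\le(k-\delta)\Bigl(\lambda-\frac j\delta\Bigr)
\le(k-\delta)\frac{\lambda^2\delta}{4j},
\]
where the last step uses $\lambda-c\le\lambda^2/(4c)$ for $c>0$.
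With $x=\delta/k$ and $j\ge k+\delta$, we conclude that
\[
1-\frac{R_\cC}{R_\cB}\le\frac{x(1-x)}{4(1+x)}\le\frac{3-2\sqrt2}4<0.043.
\]
Hence $R_\cB<R_\cC/0.957<1.045\,R_\cC$.
\end{proof}

To obtain \eqref{eq:intro}, take $\lambda=1$, $t=0$ and $s=\rf<r\le k$.
For $j\ge1$ we are in Case~B, and $R_\cB=s+(k-s)\beta_\cB$.
The terms of \eqref{eq:RB} with $a<j$ vanish, and the others equal $s(a-j)/a^2$.
For $j=0$, both sides of \eqref{eq:intro} equal $k$.

\section{Conclusion}\label{sec:conclusion}

We studied stable, one-round conversion of MDS codes when only $d$ initial nodes are available and some of them are silent or corrupted.
A convexity argument gave a lower bound on the read bandwidth for arbitrary codes.
A staircase seed, completed generically to an MDS code, meets this bound for all $(d,t)$ in Cases A and B at once.
This settles every merge, every split into two codewords, and every split with $\ri\le\kf$.
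With a second seed, the optimum is known for all splits when $d=\nii$.

Three questions remain.
The first is the exact bandwidth in Case~C with $d<\nii$, where our bounds differ by less than $4.5\%$.
The second is to find explicit codes with small fields and small subpacketization, neither of which we have tried to optimize.
The third is the bandwidth needed when the conversion must also rebuild the unavailable data nodes.

\begin{thebibliography}{99}

\bibitem{heart}
S.~Kadekodi, K.~V. Rashmi, and G.~R. Ganger, ``Cluster storage systems gotta have HeART: Improving storage efficiency by exploiting disk-reliability heterogeneity,'' in \emph{Proc. USENIX FAST}, 2019.

\bibitem{MR22}
F.~Maturana and K.~V. Rashmi, ``Convertible codes: Enabling efficient conversion of coded data in distributed storage,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

\bibitem{MMR20}
F.~Maturana, V.~S.~C. Mukka, and K.~V. Rashmi, ``Access-optimal linear MDS convertible codes for all parameters,'' in \emph{Proc. IEEE ISIT}, 2020.

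\bibitem{MR23}
F.~Maturana and K.~V. Rashmi, ``Bandwidth cost of code conversions in distributed storage: Fundamental limits and optimal constructions,'' \emph{IEEE Trans. Inf. Theory}, vol.~69, 2023.

\bibitem{MRsplit}
F.~Maturana and K.~V. Rashmi, ``Bandwidth cost of code conversions in the split regime,'' in \emph{Proc. IEEE ISIT}, 2022; arXiv:2205.06793.

\bibitem{WH25}
L.~Wang and S.~Hu, ``Lower bounds on conversion bandwidth for MDS convertible codes in split regime,'' preprint, 2025.

\bibitem{SCR25}
S.~Singhvi, S.~Chopra, and K.~V. Rashmi, ``Tight lower bounds on the bandwidth cost of MDS convertible codes in the split regime,'' arXiv:2511.12279.

\bibitem{WH26}
L.~Wang and S.~Hu, ``Optimal conversion bandwidth for MDS convertible codes in the split regime with $r^F<k^F<r^I$,'' arXiv:2610.08349.

\bibitem{CSR26}
S.~Chopra, S.~Singhvi, and K.~V. Rashmi, ``Bandwidth cost of locally repairable convertible codes in the global merge regime,'' arXiv:2604.15282.

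\bibitem{SF26}
H.~Shi and W.~Fang, ``Tight bandwidth lower bounds and optimal constructions of locally repairable convertible codes in the global split regime,'' arXiv:2606.26742.

\bibitem{YCLT26}
Y.~Yang, H.~Cai, X.~Lei, and X.~Tang, ``Convertible codes: MSR-to-MSR conversion with optimal access and bandwidth,'' arXiv:2606.28729.

\bibitem{GGCTK26}
S.~Ge, A.~Gruica, H.~Cai, X.~Tang, and S.~Kruglik, ``Universal bandwidth bounds for linear code conversion,'' arXiv:2612.48003.

\bibitem{DGWWR10}
A.~G. Dimakis, P.~B. Godfrey, Y.~Wu, M.~J. Wainwright, and K.~Ramchandran, ``Network coding for distributed storage systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, 2010.

\bibitem{RSRK12}
K.~V. Rashmi, N.~B. Shah, K.~Ramchandran, and P.~V. Kumar, ``Regenerating codes for errors and erasures in distributed storage,'' in \emph{Proc. IEEE ISIT}, 2012; arXiv:1202.1050.

\bibitem{YB17}
M.~Ye and A.~Barg, ``Explicit constructions of high-rate MDS array codes with optimal repair bandwidth,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

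\bibitem{RSR17}
K.~V. Rashmi, N.~B. Shah, and K.~Ramchandran, ``A piggybacking design framework for read- and download-efficient distributed storage codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{Han78}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Information and Control}, vol.~36, 1978.

\bibitem{TYB20}
I.~Tamo, M.~Ye, and A.~Barg, ``Error correction based on partial information,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, 2020.

\bibitem{HLKB16}
W.~Huang, M.~Langberg, J.~Kliewer, and J.~Bruck, ``Communication efficient secret sharing,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{BR18}
R.~Bitar and S.~El~Rouayheb, ``Staircase codes for secret sharing with optimal communication and read overheads,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\end{thebibliography}
\end{document}
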